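# How Many Edges Does a COPT Sketch Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the graph sketches of Dong and Sawin, which minimize the coordinated optimal transport (COPT) distance over weighted graphs on $M$ vertices and so carry $\binom M2$ weights. We show that every sketch can be thinned to $O(\varepsilon^{-2}M\log M)$ edges. The added error is at most an $\varepsilon$ fraction of the sum of its own error and the largest optimal error at sizes $M$ to $2M$. We also show that $\Omega(\varepsilon^{-2}M\log\log M)$ edges can be necessary, even for unweighted inputs. Thus COPT sketches, unlike spectral sparsifiers, cannot always have linear size.

## 1 Introduction

We ask how many edges a graph needs in order to be a good sketch of a larger graph. [DS20], building on [MGCF19], compares graphs by transporting their vertices and their Gaussian graph signals together, and defines the sketch of $X$ as the nearest weighted graph on $M$ vertices. All $\binom M2$ weights are optimized and stored. Sparse pictures are obtained afterwards by thresholding, with no guarantee on the error.

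Sparsification is well understood for other notions of similarity. [SS11] approximates any Laplacian on $M$ vertices within a factor $1\pm\delta$ using $O(\delta^{-2}M\log M)$ edges, and [BSS12] removes the logarithm. These results do not answer our question. They control the error relative to the size of the whole graph, while the error of a good sketch can be smaller by a factor of order $\sqrt M$.

Our **main contributions** are 1) an algorithm that reduces any sketch to $O(\varepsilon^{-2}M\log M)$ edges, at a cost relative to the sketching error itself; 2) a lower bound of $\Omega(\varepsilon^{-2}M\log\log M)$ edges; 3) a spectral condition under which $O(\varepsilon^{-2}M)$ edges suffice. We do not close the gap between $\log\log M$ and $\log M$.

In §2 we make the question precise. In §3 we relate COPT to spanning trees in the resistance metric. In §4 we state the theorems and discuss prior work. The main text summarizes the proofs, and the supplement gives them in full.

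## 2 Sketches and sparsifiers

We begin with **notation**. Graphs are finite, connected and undirected, with weights $c_e>0$. The Laplacian $L$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. For an edge $e=xy$, put $\chi_e=\delta_x-\delta_y$. We write $R(x,y)$ or $R_e$ for effective resistance and $\|\cdot\|_p$ for Schatten norms.

We use two standard facts. By the maximum principle, the potential $L^\dagger(\delta_x-\delta_y)$ has oscillation $R(x,y)$, and $R$ is a metric. The Kron reduction (Schur complement) onto a vertex subset is a graph with the same resistances [DB13].

For a vertex set $S$, let $\operatorname{mst}(S)$ be the length of a minimum spanning tree of the metric space $(S,R)$. A *realization* of a graph is a map $u$ into a Euclidean space with $\|u_x-u_y\|^2=R(x,y)$. Equivalently, $\|\sum_x\xi_xu_x\|^2=\xi^TL^\dagger\xi$ for all $\xi\perp\mathbf 1$.

**COPT distance.** Let $|X|=N$ and $|Y|=M$, and let $\pi$ range over couplings of the uniform measures. By [DS20, Lemmas 3.1 and 3.2], COPT is the metric given by

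$$
\begin{aligned}
\Delta(X,Y)^2&=\min_\pi\Big(\tfrac1N\operatorname{tr}L_X^\dagger+\tfrac1M\operatorname{tr}L_Y^\dagger-2\big\|(L_X^\dagger)^{1/2}\pi(L_Y^\dagger)^{1/2}\big\|_1\Big)\\
&=\min_{\pi,u,v}\ \mathbb E_{(x,y)\sim\pi}\|u_x-v_y\|^2 .
\end{aligned}\tag{1}
$$

Here $u,v$ are realizations in a common space. The second line holds because centering them lowers the cost, and the best rotation solves an orthogonal Procrustes problem.

Put $\sigma_i(X)=(N\lambda_i(X))^{-1/2}$ for $1\le i<N$, and $\sigma_i(X)=0$ for $i\ge N$. For centered $u$, these are the singular values of the map $h\mapsto\langle h,u_x\rangle$ into $L^2(\pi)$. Mirsky's inequality therefore gives

$$\Delta(X,Y)^2\ge\sum_i\big(\sigma_i(X)-\sigma_i(Y)\big)^2.\tag{2}$$

**Sketching error.** Define

$$\operatorname{opt}_M(X)=\inf_{|Y|=M}\Delta(X,Y),\qquad \operatorname{opt}^*_M(X)=\max_{M\le M'\le2M}\operatorname{opt}_{M'}(X).$$

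Both are 1-Lipschitz in $X$. We need the second because a single size can be lucky. By (2), an $M$-vertex graph close enough to the complete graph $K_M$ has all nonzero eigenvalues close to $M$, so it is complete. If $X$ is $K_M$ with a huge clique attached at each vertex, then $\Delta(X,K_M)$ is tiny. Every sketch within a given factor of $\operatorname{opt}_M(X)$ is then complete.

**Spectral sparsifiers.** Multiplying all weights of $Y$ by $1+\delta$ moves it a distance of order $\delta(\operatorname{tr}L_Y^\dagger/M)^{1/2}$. For a good sketch of the $N$-vertex path this is of order $\delta\sqrt N$, whereas the sketching error is at most $\sqrt{N/M}$. A spectral guarantee is thus useful there only when $\delta=O(M^{-1/2})$, and then [BSS12] allows $M^2$ edges.

## 3 COPT and the resistance spanning tree

The quantity $\operatorname{mst}$ controls both the unavoidable error of a sketch and the cost of removing its edges.

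### 3.1 The cost of equal masses

**Lemma 3.1.**

(a) For every nonempty $S\subseteq X$,
$$\operatorname{opt}_M(X)^2\le \operatorname{rb}_M(S):=\frac1N\sum_{x\in X}\min_{s\in S}R(x,s)+\frac{\operatorname{mst}(S)}M .$$

(b) If $|Y|=M$, then $\operatorname{mst}(Y)/M\le36\operatorname{opt}^*_M(Y)^2$.

*Proof summary.* For (a), we round masses along a tour of $S$. For (b), a typical size $M'$ misses the mass of each single-linkage cluster by an amount of order $1/M$. ∎

### 3.2 The cost of changing an edge

Regard $\Sigma=L^\dagger$ as an operator on $\mathbf 1^\perp$, with eigenvalues $\mu_i=1/\lambda_i$. For a symmetric $D$, with entries $D_{ij}$ in an eigenbasis of $\Sigma$, define the Hilbert norm

$$\|D\|_\Sigma^2=\sum_{i,j}\frac{2D_{ij}^2}{\mu_i+\mu_j}=\sup_{H=H^T}\big(2\operatorname{tr}(HD)-\operatorname{tr}(H^2\Sigma)\big).\tag{3}$$

The next lemma is the known comparison of the Bures distance with its $\chi^2$-divergence [BOW19].

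**Lemma 3.2.** If $Y$ and $Y'$ have the same $M$ vertices, then $M\Delta(Y,Y')^2\le\|L_{Y'}^\dagger-L_Y^\dagger\|_{L_Y^\dagger}^2$.

Put $w_e=\sqrt{c_e}\,\Sigma\chi_e$ and $\ell_e=c_eR_e$. Then $\sum_ew_ew_e^T=\Sigma$ and $\sum_e\ell_e=M-1$. By Sherman–Morrison, multiplying $c_e$ by $1+\eta$ changes $\Sigma$ by

$$-\frac{\eta}{1+\eta\ell_e}\,w_ew_e^T.\tag{4}$$

**Lemma 3.3.** Every graph $Y$ satisfies $\sum_ec_eR_e^2\le2\operatorname{mst}(Y)$.

The left side is the expected resistance length of the weighted random spanning tree.

*Proof summary.* Eliminating a vertex lowers the left side by at most twice the distance to its nearest neighbor. ∎

**Lemma 3.4.** If $|Y|=M$ and $\Sigma=L_Y^\dagger$, then $\sum_e\|w_ew_e^T\|_\Sigma\le\sqrt{\operatorname{mst}(Y)\,M\log M}$.

*Proof summary.* Each term is controlled by the distance between the heat kernels at the two ends of $e$. We charge these distances to entropy production and apply Lemma 3.3. ∎

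## 4 Sparse COPT sketching

**Method.** We delete or strengthen one edge at a time, so that $L^\dagger$ is a martingale. Only edges with a small update (4) are touched. Below, $C$ is a large absolute constant.

> **Algorithm 1: Thinning a sketch**
>
> **Input:** a graph $Y$ on $M$ vertices and an accuracy $\varepsilon$.
>
> **Initialize:** $\Sigma_0=L_Y^\dagger$, $\ \Theta=\sqrt{\operatorname{mst}(Y)M\log M}$, $\ m=\lceil C\varepsilon^{-2}M\log M\rceil$.
>
> **While** the current graph has $j>m$ edges, for at most $20M^2$ trials:
> 1. Pick a uniformly random edge $e$. Compute $\ell_e$ and $w_e$ in the current graph.
> 2. If $\ell_e\le4M/j$ and $\|w_ew_e^T\|_{\Sigma_0}\le8\Theta/j$, toss a fair coin. On heads delete $e$. On tails multiply $c_e$ by $1+1/(1-2\ell_e)$.
>
> **Return:** the current graph $Y'$.

**Theorem 4.1.** Let $M\ge2$ and $0<\varepsilon\le\frac12$. With probability at least $0.6$, the reweighted subgraph $Y'$ has $O(\varepsilon^{-2}M\log M)$ edges and satisfies

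$$(1-\varepsilon)L_Y^\dagger\preceq L_{Y'}^\dagger\preceq(1+\varepsilon)L_Y^\dagger,\qquad \Delta(Y,Y')\le\frac\varepsilon6\sqrt{\operatorname{mst}(Y)/M}.$$

In that case, for every graph $X$,

$$\Delta(X,Y')\le(1+\varepsilon)\Delta(X,Y)+\varepsilon\operatorname{opt}^*_M(X).\tag{5}$$

*Proof summary.* Lemma 3.4 shows that many edges pass the test, and the martingale increments are orthogonal in the norm (3). Lemma 3.1(b) then gives (5). ∎

In particular, restricting all sketches to this edge budget raises $\sup_{M'\ge M}\operatorname{opt}_{M'}(X)$ by a factor of at most $1+2\varepsilon$.

### 4.1 Linear size is not enough

**Theorem 4.2.** There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$, small or large, there are infinitely many $M$, each with an unweighted simple graph $X$, such that every weighted graph $Y$ with at most $2M$ vertices and

$$\Delta(X,Y)\le(1+\varepsilon)\operatorname{opt}_M(X)+\varepsilon\operatorname{opt}^*_M(X)$$

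has at least $c\,\varepsilon^{-2}M\log\log M$ edges.

*Proof summary.* We nest about $\log\log M$ levels of point–line incidence graphs. At half of the levels, a Kron reduction of $Y$ must reproduce the incidence graphs entry by entry on average. A random walk argument then assigns distinct edges of $Y$ to a constant fraction of the incidences. The weight of such an edge identifies its level. ∎

### 4.2 When linear size is enough

The eigenvalues of a path grow like $i^2$. Growth with any smaller exponent removes the logarithm, and also the need for $\operatorname{opt}^*_M$.

**Theorem 4.3.** Let $N>2M$, $0\le\alpha<2$ and $0<\varepsilon\le1$. Suppose $\lambda_{2M}(X)\le\kappa(M/i)^\alpha\lambda_i(X)$ for $1\le i\le M$. Then every $M$-vertex graph $Y$ has a reweighted spanning subgraph $Y'$ with $O(\kappa(2-\alpha)^{-2}\varepsilon^{-2}M)$ edges and $\Delta(X,Y')\le(1+\varepsilon)\Delta(X,Y)$.

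*Proof summary.* A similar martingale, which may also contract edges, reaches $m+M$ edges with error $O(m^{-1/2}\sum_i\sigma_i(Y))$. We bound this sum using (2). ∎

For example, the tori $(\mathbb Z/n)^d$ with $d\ge2$ qualify, with $\alpha=2/d$ and $\kappa$ depending only on $d$.

### 4.3 Time complexity

After one eigendecomposition, each trial of Algorithm 1 takes $O(M^2)$ arithmetic operations. The total is $O(M^4)$, independent of $X$. A provably good starting sketch can also be computed.

**Corollary 4.4.** We have $\operatorname{opt}^*_M(X)^2\le\min_S\operatorname{rb}_M(S)\le364\operatorname{opt}^*_M(X)^2$. For $2\le M\le N$, a randomized polynomial-time algorithm finds an $M$-vertex sketch with $O(M\log M)$ edges and error $O(\operatorname{opt}^*_M(X))$.

*Proof summary.* The inequalities follow from Lemma 3.1, and minimizing $\operatorname{rb}_M$ is a rent-or-buy problem. ∎

### 4.4 Connections to prior work

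The closest works are [LS18] and [BG19]. From them we take the edge operations that make $L^\dagger$ a martingale, and our use of the matrix Freedman inequality follows [LS18]. [LS18] preserves $L^\dagger$ within $1\pm\varepsilon$ on a $d$-dimensional subspace, using $O(\varepsilon^{-2}d\log d)$ edges. [BG19] chooses operations by their Frobenius variance. Neither compares the error with that of an optimal sketch. Theorem 4.1 adds that comparison to the spectral guarantee of [SS11], with the same order of edges but a slower algorithm.

[CYYC23] analyzes coarsening in the Gromov–Wasserstein distance, with a budget on vertices. [HM26] proves (2) for aligned graphs of equal size. [Boe25] studies the irregular decay of equal-mass quantization errors, the phenomenon behind $\operatorname{opt}^*_M$.

The entropy method in Lemma 3.4 is borrowed from [BDKY15] and from the localization bound of [GNS26]. The incidence graphs in Theorem 4.2 are Wenger's [Wen91]. Assigning a separate edge to each incidence is in the spirit of the bound for rectifier networks in [Nec69]. Lower bounds for ordinary sparsifiers, such as [CKST19], are necessarily linear in $M$ at fixed accuracy.

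## Supplement outline

We prove the lemmas in §5, the upper bounds in §6, and the lower bound in §7.

## 5 Full proofs of the lemmas

**Proof of Lemma 3.1.** Let $W$ be the optimal transport cost for the ground cost $R$. It satisfies the triangle inequality, because $R$ does.

(a) Move the mass of each vertex of $X$ to its nearest point of $S$. Order $S$ along a path of $R$-length at most $2\operatorname{mst}(S)$, and round the cumulative masses to the nearest multiple of $1/M$. At most $1/(2M)$ units of mass cross each step of the path. The resulting measure has masses in $\frac1M\mathbb Z$ and lies within $W$-distance $\operatorname{rb}_M(S)$ of the uniform measure.

Take the Kron reduction onto its support. To each vertex of mass $j/M$, attach $j-1$ leaves by edges of weight tending to infinity. These graphs have $M$ vertices, and (1) gives the bound.

(b) Let $\nu$ be uniform on $Y$. Let $Z$ have $M'\le2M$ vertices, and take optimal $\pi,u,v$ in (1) for $Y$ and $Z$. For independent $y,y'\sim\pi(\cdot\mid z)$ we have $\mathbb E\|u_y-u_{y'}\|^2\le2\mathbb E\|u_y-v_z\|^2$. Fixing the best $y'$ for each $z$ gives a measure $\nu'$ on $Y$, with masses in $\frac1{M'}\mathbb Z$, such that $W(\nu,\nu')\le2\Delta(Y,Z)^2$.

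Let $\mathcal C_r$ be the set of components obtained by joining all pairs at resistance at most $r$. Kruskal's algorithm gives $\operatorname{mst}(Y)=\int_0^\infty(|\mathcal C_r|-1)\,dr$. Under any coupling of $\nu$ and $\nu'$,
$$\Pr(R>r)\ge\tfrac12\sum_{A\in\mathcal C_r}|\nu(A)-\nu'(A)|.$$
Integrating over $r$, we get
$$4\operatorname{opt}_{M'}(Y)^2\ge\frac1{2M}\int_0^\infty\sum_{A\in\mathcal C_r}\operatorname{dist}\big(M'|A|/M,\ \mathbb Z\big)\,dr.$$

Now average over $M<M'\le2M$. If $A\ne Y$, then $|A|/M$ has reduced denominator $p\ge2$, and $M'|A|/M$ is equidistributed over the multiples of $1/p$ modulo 1. Its mean distance to $\mathbb Z$ is $\lfloor p^2/4\rfloor/p^2\ge2/9$. Hence $4\operatorname{opt}^*_M(Y)^2\ge\operatorname{mst}(Y)/(9M)$. ∎

**Proof of Lemma 3.2.** Write $\Sigma,\Sigma'$ for the two pseudoinverses, and let $T\succeq0$ solve $T\Sigma T=\Sigma'$. Use the identity coupling and the realizations $\Sigma^{1/2}\delta_y$ and $\Sigma^{1/2}T\delta_y$. With $H=T^2-I$, this gives
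$$M\Delta^2\le\operatorname{tr}((T-I)^2\Sigma)\le\operatorname{tr}(H^2\Sigma).$$
Since $H$ commutes with $T$, we have $\operatorname{tr}(H(\Sigma'-\Sigma))=\operatorname{tr}(H^2\Sigma)$. Substituting this $H$ in (3) finishes the proof. ∎

**Proof of Lemma 3.3.** We induct on the number of vertices, the case of one vertex being trivial. Let $x$ be a leaf of a minimum spanning tree of $(Y,R)$. Let $1/r$ be its weighted degree in $Y$, and put $p_a=rc_{xa}$.

Take $u_y=(L^\dagger)^{1/2}\delta_y$, and set $\bar u=\sum_ap_au_a$ and $z_a=u_a-\bar u$. The vector $u_x-\bar u=rL^{1/2}\delta_x$ has squared norm $r$ and is orthogonal to $z_a$ for every $a\ne x$. Thus
$$R(x,a)=r+\|z_a\|^2\ge r\qquad(a\neq x).$$

Kron elimination of $x$ removes its edges and adds weight $p_ap_b/r$ to each pair $\{a,b\}$. Let $a,b\sim p$ be independent, and put $s=\mathbb E\|z_a\|^2$. Since $\mathbb Ez_a=0$, the sum $\sum_ec_eR_e^2$ decreases by
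$$\frac{\mathbb E(r+\|z_a\|^2)^2-\frac12\mathbb E\|z_a-z_b\|^4}r=\frac{2r^2-(r-s)^2-2\mathbb E\langle z_a,z_b\rangle^2}r\le2r.$$
Removing the leaf $x$ lowers $\operatorname{mst}$ by at least $r$, which completes the induction. ∎

**Proof of Lemma 3.4.** Let $p_t=e^{-tL}$. Inserting $1/(\lambda_i+\lambda_j)=\int_0^\infty e^{-t(\lambda_i+\lambda_j)}dt$ in (3) gives
$$\|w_ew_e^T\|_\Sigma^2=2c_e^2\int_0^\infty\langle p_t\chi_e,L^\dagger\chi_e\rangle^2\,dt.$$

Let $e=xy$. The potential $L^\dagger\chi_e$ has oscillation $R_e$. So the inner product is at most $R_e$ times the total variation distance between $p_t(x,\cdot)$ and $p_t(y,\cdot)$ in absolute value. Pinsker's inequality, applied in both directions, yields
$$\frac{\|w_ew_e^T\|_\Sigma^2}{c_eR_e^2}\le\frac{c_e}2\int_0^\infty\sum_z\big(p_t(x,z)-p_t(y,z)\big)\log\frac{p_t(x,z)}{p_t(y,z)}\,dt.$$

Fix $z$ and sum over $e$ with the weights $c_e$. The integrand becomes $\langle\log p_t(\cdot,z),Lp_t(\cdot,z)\rangle$, the derivative of the entropy of $p_t(\cdot,z)$. That entropy increases from $0$ to $\log M$. Therefore
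$$\sum_e\frac{\|w_ew_e^T\|_\Sigma^2}{c_eR_e^2}\le\tfrac12M\log M.$$
Cauchy–Schwarz and Lemma 3.3 give the result. ∎

## 6 Full proofs of the upper bounds

We use the matrix Freedman inequality [Tro11]. Let $D_t$ be a martingale of symmetric matrices of dimension at most $M$, with $D_0=0$ and increments of operator norm at most $\beta$. Let $V_t$ be its predictable quadratic variation. Then
$$\Pr\big(\exists t:\ \|D_t\|_\infty\ge\varepsilon,\ \|V_t\|_\infty\le v\big)\le2M\exp\Big(-\frac{\varepsilon^2/2}{v+\beta\varepsilon/3}\Big).$$

**Proof of Theorem 4.1.** Let $\Sigma_t$ and $j_t$ be the pseudoinverse and the number of edges after $t$ trials. For large $C$ we have $m\ge16M$, so an accepted edge has $\ell_e\le1/4$ and is not a bridge. By (4), the two outcomes change $\Sigma_t$ by $\pm w_ew_e^T/(1-\ell_e)$. Hence $\Sigma_t$ is a martingale.

Put $D_t=\Sigma_0^{-1/2}(\Sigma_t-\Sigma_0)\Sigma_0^{-1/2}$. Ignore the limit on trials for now, and let $T$ be the first time that $j_t\le m$ or $\|D_t\|_\infty>\varepsilon$.

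*Progress.* For $t<T$ we have $\Sigma_t\preceq2\Sigma_0$. So $\operatorname{mst}$ has at most doubled, and $\|\cdot\|_{\Sigma_0}\le\sqrt2\|\cdot\|_{\Sigma_t}$ by (3). Lemma 3.4 gives $\sum_e\|w_ew_e^T\|_{\Sigma_0}\le2\Theta$.

Each of the two tests therefore rejects at most a quarter of the edges, and each trial deletes an edge with probability at least $1/4$. With $Q=\sum_{t<T}j_t^{-2}$, it follows that
$$\mathbb ET\le2M^2,\qquad \mathbb EQ\le4/m.$$

*Spectral error.* Let $\hat w_e=\Sigma_0^{-1/2}w_e$. Before time $T$ we have $\|\hat w_e\|^2\le2\ell_e$ and $\sum_e\hat w_e\hat w_e^T\preceq2I$. So the increments of $D_t$ have norm at most $11M/m$. Their conditional second moment is at most
$$\frac1{j_t}\cdot\frac{16}9\cdot\frac{8M}{j_t}\cdot2I\preceq29Mj_t^{-2}I.$$
Apply Freedman's inequality to the stopped martingale with $v=1160M/m$. For large $C$ it gives $\Pr(\|D_T\|_\infty>\varepsilon,\ Q\le40/m)\le0.1$.

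*COPT error.* Martingale increments are orthogonal, so
$$\mathbb E\|\Sigma_T-\Sigma_0\|_{\Sigma_0}^2\le\tfrac{16}9\cdot64\,\Theta^2\,\mathbb EQ\le456\,\Theta^2/m.$$

By Markov's inequality, each of the events $T>20M^2$, $Q>40/m$ and $\|\Sigma_T-\Sigma_0\|^2_{\Sigma_0}>4560\,\Theta^2/m$ has probability at most $0.1$. Outside the four bad events, the algorithm ends with at most $m$ edges and the spectral bound holds. Lemma 3.2 then gives, for large $C$,
$$\Delta(Y,Y')^2\le\frac{4560\operatorname{mst}(Y)\log M}m\le\frac{\varepsilon^2\operatorname{mst}(Y)}{36M}.$$
Finally, Lemma 3.1(b) gives $\Delta(Y,Y')\le\varepsilon\operatorname{opt}^*_M(Y)\le\varepsilon\operatorname{opt}^*_M(X)+\varepsilon\Delta(X,Y)$, which proves (5). ∎

**Proof of Theorem 4.3.** Temporarily allow infinite weights, and define $\Sigma$ as the limit of $L^\dagger$. Formula (4) and the identity $\sum_ew_ew_e^T=\Sigma$ remain valid for the edges of finite weight. Let $j_t$ count these edges.

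Put $\Sigma_0=L_Y^\dagger$ and $z_e=w_e^T\Sigma_0^{-1/2}w_e$, and let $Z_t=\sum_ez_e=\operatorname{tr}(\Sigma_0^{-1/2}\Sigma_t)$. The AM–GM inequality in (3) gives $\|w_ew_e^T\|_{\Sigma_0}\le z_e$.

At each step choose an edge with $z_e\le Z_t/j_t$. Apply (4) with $\eta$ uniform on
$$\{-1,\ 1/(1-2\ell_e)\}\ \text{ if }\ell_e<\tfrac12,\qquad \{-1/(2\ell_e),\ \infty\}\ \text{ if }\ell_e\ge\tfrac12.$$
The increment is $\pm w_ew_e^T/\max(\ell_e,1-\ell_e)$, and $j_t$ drops with probability at least $1/2$.

Fix $m\ge128$, and stop at the first time $T$ with $j_T\le m$ or $Z_T>2Z_0$. Orthogonality of increments gives
$$\mathbb E\|\Sigma_T-\Sigma_0\|_{\Sigma_0}^2\le\mathbb E(Z_T-Z_0)^2\le2\sum_{j>m}(4Z_0/j)^2\le32Z_0^2/m.$$
Thus $\Pr(Z_T>2Z_0)\le1/4$. By Markov's inequality, some outcome has both $j_T\le m$ and $\|\Sigma_T-\Sigma_0\|_{\Sigma_0}\le8Z_0/\sqrt m$.

The infinite edges form a forest, since an edge closing a cycle of them has $\ell_e=0$. Give them a large finite weight. By Lemma 3.2, the resulting graph $Y'$ has at most $m+M$ edges and
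$$\Delta(Y,Y')\le\frac{9Z_0}{\sqrt{mM}}=\frac9{\sqrt m}\sum_i\sigma_i(Y).$$

Write $\Delta=\Delta(X,Y)$. By (2), $\sqrt M\sigma_{2M}(X)\le\Delta$. Using (2) again and then the hypothesis,
$$\sum_i\sigma_i(Y)\le\sqrt M\Delta+\sum_{i<M}\sigma_i(X)\le\Big(1+\frac{2\sqrt\kappa}{2-\alpha}\Big)\sqrt M\Delta.$$
So $m=O(\kappa(2-\alpha)^{-2}\varepsilon^{-2}M)$ makes $\Delta(Y,Y')\le\varepsilon\Delta$. ∎

**Proof of Corollary 4.4.** The first inequality follows from Lemma 3.1(a), since $\operatorname{rb}_M$ is nonincreasing in $M$.

For the second, take an $M$-vertex graph $Y$ and optimal $\pi,u,v$, and write $\Delta=\Delta(X,Y)$. Let $x_y$ minimize $\|u_x-v_y\|$ over $x$, and put $S=\{x_y:y\in Y\}$. Since $\|u_x-u_{x_y}\|\le2\|u_x-v_y\|$, the first term of $\operatorname{rb}_M(S)$ is at most $4\Delta^2$.

Also $\sum_y\|u_{x_y}-v_y\|^2\le M\Delta^2$. Follow a path through $Y$ of $R$-length at most $2\operatorname{mst}(Y)$. Minkowski's inequality and Lemma 3.1(b) give
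$$\sqrt{\operatorname{mst}(S)/M}\le\sqrt{2\operatorname{mst}(Y)/M}+2\Delta\le6\sqrt2\big(\operatorname{opt}^*_M(X)+\Delta\big)+2\Delta.$$
Let $\Delta$ tend to $\operatorname{opt}_M(X)$, and note that $4+(12\sqrt2+2)^2<364$.

Minimizing $N\operatorname{rb}_M(S)$ over sets containing a given root is the single-sink rent-or-buy problem, with buying price $N/M$. It has a randomized polynomial-time constant-factor approximation [GKR03]. Try every root, build the sketch of Lemma 3.1(a), and run Algorithm 1 with $\varepsilon=1/2$. ∎

## 7 Full proof of the lower bound

### 7.1 The graphs

For a power of two $q\ge8$, let $H_q$ be the incidence graph between the points of $\mathbb F_q^3$ and the lines with direction $(1,t,t^2)$, $t\in\mathbb F_q$. It is bipartite and $q$-regular, has $2q^3$ vertices, and has no 4-cycle.

On the points, the square of its adjacency matrix $A$ multiplies the additive character indexed by $\xi$ by $q\cdot\#\{t:\xi_1+\xi_2t+\xi_3t^2=0\}$. This is at most $2q$ when $\xi\neq0$. So $H_q$ is connected, and the nonzero eigenvalues of $I-A/q$ lie in $[\frac12,2]$.

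Fix $\tau=10^{-3}$. Let $K\in\{2^i:i\in\mathbb Z\}$ be least with $K\ge30\varepsilon^2\tau^{-5}$. For a large integer $J$, set
$$q_J=2^J,\qquad q_{s-1}=2q_s^4,\qquad\rho_s=Kq_s,\qquad M=\rho_0,\qquad k_s=M/\rho_s.$$
All of these are integers, $k_s/k_{s-1}=2q_s^3$, and $\log\log M\le2J$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $J\to\infty$ with $\varepsilon$ fixed, uniformly in $s$ and $Y$.

Let $X_0$ be a point. For $1\le s\le J$, form $X_s$ by gluing a new copy of $H_{q_s}$, at one of its vertices, to each vertex of $X_{s-1}$. The new edges have weight $1/(q_s\rho_s)$. These *level-$s$ copies* partition the $k_s$ vertices of $X_s$. Every $x\in X_J$ hangs from, or equals, a unique vertex $a_s(x)\in X_s$, and the fibers of $a_s$ have equal size.

Copies are separated by cut vertices. A current between vertices of one copy stays in that copy, and its potential is constant on every other copy. This has three consequences.

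- In a realization $u$ of $X_J$, differences within distinct copies are orthogonal. Let $P_s$ project onto the span of the differences within level-$s$ copies. The $P_s$ are mutually orthogonal, and $P_su_x=P_su_{a_s(x)}$.
- Resistances within a level-$s$ copy are at most $4\rho_s$. Hence $R(x,a_s(x))\le4\sum_{s'>s}\rho_{s'}=O(q_s^{1/4})$.
- We have $\operatorname{mst}(X_J)\le\sum_{s=1}^J4k_s\rho_s=4JM$. Lemma 3.1(a) then gives $\operatorname{opt}^*_M(X_J)^2\le4J$.

Also $\operatorname{opt}_M(X_J)=0$, as we can attach $\rho_J-1$ leaves to each vertex by arbitrarily heavy edges.

To obtain the unweighted graph $X$, replace each level-$s$ edge by a path of $q_s\rho_s$ unit edges, and attach an $n$-clique at each original vertex. By (1), $\Delta(X,X_J)\to0$ as $n\to\infty$. For large $n$, every $Y$ as in Theorem 4.2 therefore satisfies
$$\Delta(X_J,Y)^2\le5\varepsilon^2J.$$

We may assume that $Y$ has at most $J^2M$ edges, since otherwise we are done. Take optimal $\pi,u,v$ for $X_J$ and $Y$. At least half of the levels $s$ satisfy
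$$\mathbb E_\pi\|P_s(u_x-v_y)\|^2\le10\varepsilon^2.\tag{6}$$

**Claim.** For each such $s$, the graph $Y$ has at least $M/(5K)$ edges with weight in $[q_s^{-3},q_s^{-0.9}]$.

These intervals are disjoint, because $q_{s-1}\ge q_s^4$. So the claim gives $JM/(10K)$ edges. Since $K\le60\varepsilon^2\tau^{-5}$ and $\log\log M\le2J$, the theorem follows.

It remains to prove the claim. Fix a level satisfying (6), and drop the index $s$ from $q,\rho,k,P$ and $a(x)$.

### 7.2 Recovering the incidence graphs

We have $\mathbb E_\pi\|v_y-u_{a(x)}\|^2=O(q^{1/4})$, because $J\le\log_2q$. For each $a\in X_s$, draw $y_a$ from $\pi$ conditioned on $a(x)=a$. By Markov's inequality, some outcome satisfies both
$$\sum_a\|P(v_{y_a}-u_a)\|^2\le30\varepsilon^2k,\qquad\sum_a\|v_{y_a}-u_a\|^2=O(kq^{1/4}).\tag{7}$$

Form $\hat Y$ by multiplying the weights of $Y$ by $\rho$ and attaching, for each $a$, a new *terminal* $a$ to $y_a$ by an edge of weight $1/\tau$. The $y_a$ need not be distinct. Let $\Lambda$ be the Laplacian of the Kron reduction of $\hat Y$ onto the terminals. Then
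$$\xi^T\Lambda^\dagger\xi=\rho^{-1}\Big\|\sum_a\xi_av_{y_a}\Big\|^2+\tau\|\xi\|^2\qquad(\xi\perp\mathbf 1),$$
so $0\preceq\Lambda\preceq I/\tau$.

Now let $A$ be the adjacency matrix of the disjoint union of the level-$s$ copies, and put $L_0=I-A/q$. Let $F\subset\mathbb R^k$ consist of the vectors that sum to zero on each copy. Define linear maps on $F$ by
$$U\xi=\rho^{-1/2}\sum_a\xi_au_a,\qquad V\xi=\rho^{-1/2}\sum_a\xi_av_{y_a},\qquad V_1=PV,\qquad V_2=V-V_1.$$
We have $PU=U$, and $U^TU=L_0^\dagger$ on $F$. So (7) gives
$$\|V_1-U\|_2^2\le\tau^5k/q,\qquad \|V_2\|_2^2=O(kq^{-3/4}).$$

For a map $G$ on $F$, let $g(G)=(G^TG+\tau I)^{-1}$, extended by zero on $F^\perp$. Then $\|g(G)\|_\infty\le1/\tau$ and $\|Gg(G)\|_\infty\le1/(2\sqrt\tau)$. We compare $\Lambda$ with $\Lambda_0:=g(U)=L_0(I+\tau L_0)^{-1}$ in three steps.

1. The difference $E_1=g(V_1)-g(U)$ equals $g(V_1)\big[(U-V_1)^TU+V_1^T(U-V_1)\big]g(U)$. So $\|E_1\|_2\le\tau^{-3/2}\|U-V_1\|_2\le\tau\sqrt{k/q}$.
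2. The difference $g(V_1)-g(V)=g(V_1)V_2^TV_2\,g(V)$ has trace norm $O(kq^{-3/4})$.
3. The matrix $g(V)$ inverts the compression of $\Lambda^\dagger$ to $F$. By block inversion, $\Lambda-g(V)$ has rank at most $\operatorname{codim}F=k/(2q^3)$. Its operator norm is at most $1/\tau$.

Thus $\Lambda=\Lambda_0+E_1+E_2$, where $E_2=\Lambda-g(V_1)$ satisfies $\|E_2\|_\infty\le1/\tau$ and $\|E_2\|_1=O(kq^{-3/4})$. Interpolation gives $\|E_2\|_{4/3}=O(k^{3/4}q^{-9/16})$.

Write $a\sim b$ when $A_{ab}=1$. All sums over pairs below are over ordered pairs. Any symmetric signing $B$ of $A$ has $\|B\|_2^2=kq$. Since there are no 4-cycles, also $\|B\|_4^4=\|B^2\|_2^2\le2kq^2$. Hölder's inequality gives
$$\sum_{a\sim b}|(\Lambda-\Lambda_0)_{ab}|\le\tau k+O(kq^{-1/16}).$$
On the diagonal,
$$\sum_a|(\Lambda-\Lambda_0)_{aa}|\le\sqrt k\,\|E_1\|_2+\|E_2\|_1=o(k).$$

The matrix $(I+\tau L_0)^{-1}$ is stochastic, so the rows of $\Lambda_0-L_0=-\tau L_0^2(I+\tau L_0)^{-1}$ have $\ell^1$ norm at most $4\tau$. Moreover $(\Lambda_0)_{aa}\le1$. Hence $\operatorname{tr}\Lambda\le k+o(k)$, and $\Lambda_{aa}\le2$ for all but $o(k)$ terminals.

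Put $\gamma_{ab}=-\Lambda_{ab}\ge0$ for $a\ne b$. These numbers sum to $\operatorname{tr}\Lambda$, so for large $J$,
$$\sum_{a\sim b}|\gamma_{ab}-1/q|\le6\tau k,\qquad\sum_{a\ne b,\ a\not\sim b}\gamma_{ab}\le7\tau k.\tag{8}$$

### 7.3 From incidences to edges

Let $h_a(z)$ be the probability that $a$ is the first terminal hit by the random walk on $\hat Y$ from $z$. An *excursion* is a walk from a terminal up to its next visit to a terminal. Its weight is its probability times the weighted degree of its starting point.

This weight is invariant under reversal. The excursions from $a$ to $b\neq a$ have total weight $\gamma_{ab}$. Those that use a given edge have total weight at most twice the weight of that edge. To see the last fact, split an excursion at a crossing and reverse its first part: the probabilities of each of the two parts sum to one.

**Good excursions.** For $a\sim b$, call an excursion from $a$ to $b$ *good* if $h_a+h_b>0.9$ along it and it uses no edge of $Y$ with original weight below $q^{-3}$.

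Suppose the first condition fails at a vertex $z$. Fix a bipartition of the terminals for $A$. Then the terminals other than $a$ on the side of $a$, or those other than $b$ on the side of $b$, have total hitting probability at least $1/20$ from $z$.

By the strong Markov property, the excursions from $a$ that visit a vertex of the first kind have total weight at most $20\sum_{a'}\gamma_{aa'}$, where $a'\neq a$ ranges over the side of $a$. Reversal gives the same bound for the second kind. By (8), the first condition excludes total weight at most $280\tau k$.

The second condition excludes weight at most $2J^2M\rho q^{-3}=o(k)$. By (8) again, at most $287\tau kq$ of the $kq$ adjacent pairs have no good excursion. So at least $kq/2=M/(2K)$ pairs have one.

**Shared vertices.** Call $z$ *shared* if $h_a(z)>0.1$ for at least two terminals $a$. We show that there are only $o(M)$ shared vertices. Since $L_{\hat Y}h_a=\sum_{b\ne a}\gamma_{ab}(\delta_a-\delta_b)$, the maximum principle gives
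$$1-h_a(z)=\sum_{b\neq a}\gamma_{ab}(\delta_a-\delta_z)^TL_{\hat Y}^\dagger(\delta_a-\delta_b)\le\Lambda_{aa}R_{\hat Y}(a,z).$$

Draw $(x,z)\sim\pi$ and let $a=a(x)$. Both $a$ and $z$ are uniform. By (7) and the estimate preceding it, $\mathbb E\|v_z-v_{y_a}\|^2=O(q^{1/4})=o(\rho)$. Hence, with probability $1-o(1)$,
$$\Lambda_{aa}\le2\quad\text{and}\quad R_{\hat Y}(a,z)=\tau+\|v_z-v_{y_a}\|^2/\rho\le2\tau.$$
In that case $h_a(z)\ge1-4\tau$, so $z$ is not shared. As $|Y|\le2M$ and terminals are not shared, there are $o(M)$ shared vertices.

**Counting edges.** A shared vertex on a good excursion from $a$ to $b$ determines $\{a,b\}$. So at least $M/(2K)-o(M)$ pairs have a good excursion with no shared vertex.

Every vertex of such an excursion has $h_a>0.8$ or $h_b>0.8$. The excursion therefore contains a step $z\to z'$ with $h_a(z)>0.8$ and $h_b(z')>0.8$. This directed edge determines $(a,b)$. At most $2k=o(M)$ directed edges touch a terminal, so we obtain at least $M/(5K)$ distinct edges of $Y$.

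Each of these has $c_e\ge q^{-3}$, because the excursion is good. The function $h_a$ drops by more than $0.6$ across it, so
$$0.36\,\rho c_e\le h_a^TL_{\hat Y}h_a=\Lambda_{aa}\le1/\tau.$$
Thus $c_e\le q^{-0.9}$ for large $J$. This proves the claim, and with it Theorem 4.2. ∎
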